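# Parametric Integer Programming with Varying Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sentences stating that, for all pairs $(B,b)$ in the integer projection $Q/\mathbb Z^p$ of a rational polyhedron, the system $Ax+By\le b$ has a solution with $x\in\mathbb Z^n$ and $y\in\{-\Delta,\dots,\Delta\}^k$. Thus $k$ columns of the constraint matrix are quantified together with the right-hand side. For fixed $n$, $k$ and $p$, we decide such sentences in time polynomial in $\Delta$ and the input size. The number of inequalities and the dimension of $Q$ are arbitrary. The case $k=0$ is the theorem of Eisenbrand and Shmonin (2008). Unless P = NP, one cannot replace $\Delta$ by $\log\Delta$ in the running time.

The proof rests on a partitioning theorem that solves $(2\Delta+1)^k$ parametric integer programs at once, with a number of auxiliary integer variables bounded independently of $\Delta$. For a fixed number of inequalities, it also allows any number of additional 0/1 variables with unary coefficients, under any sequence of quantifiers. We give applications to integer programming gaps and to two-stage integer programs.

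## 1 Introduction

The subject of this paper is the following form of parametric integer programming:

> The input consists of a matrix $A\in\mathbb Q^{m\times n}$, a positive integer $\Delta$ and a rational polyhedron $Q\subseteq\mathbb R^{m\times k}\times\mathbb R^m\times\mathbb R^p$. Is it true that, whenever $(B,b,\zeta)\in Q$ and $\zeta$ is integral, the system $Ax+By\le b$ has an integral solution with $\|y\|_\infty\le\Delta$?

Write $Q/\mathbb Z^p$ for the set of pairs $(B,b)$ such that $(B,b,\zeta)\in Q$ for some $\zeta\in\mathbb Z^p$, and write $G_k(\Delta):=\{-\Delta,\dots,\Delta\}^k$. The question is then whether

$$\forall (B,b)\in Q/\mathbb Z^p\quad \exists x\in\mathbb Z^n,\ y\in G_k(\Delta):\qquad Ax+By\le b. \tag{1}$$

For $k=0$ only the right-hand side varies. Kannan (1990, 1992) decided this case in polynomial time when $n$, $p$ and the affine dimension of $Q$ are fixed. Eisenbrand and Shmonin (2008, Theorem 4.2) removed the condition on the dimension of $Q$.

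A standard example with $k=0$ is the Frobenius problem: is every integer $\tau\ge\tau_0$ a non-negative integral combination of $a_1,\dots,a_n$? With $k=1$ one can ask whether every progression $\tau,\tau+\sigma,\dots,\tau+\Delta\sigma$ with integers $\tau\ge\tau_0$ and $\sigma\ge1$ contains such a combination. Here the universal variable $\sigma$ multiplies an existential variable, so the system is no longer linear.

The known algorithms divide the right-hand sides into polynomially many regions. On each region they describe candidate solutions by a constant number of auxiliary integer variables. To handle (1), one could do this for each of the right-hand sides $b-By$. But then a region must be chosen for every $y$, and every $y$ brings its own integer variables. The resulting time bound is exponential in $\Delta^k$.

### Contributions of this paper

Our main result, Theorem 4.4, decides (1) in time polynomial in $\Delta$ and the binary input size, provided that $n$, $k$ and $p$ are fixed. As in the theorem of Eisenbrand and Shmonin, there is no restriction on $m$, on the dimension of $Q$, on the entries of the matrices or on the range of $x$. The gain lies in the class of sentences. The degree of our polynomial is large, and we claim no speed-up for $k=0$.

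The main step is to show that, for fixed $m$, the polytopes $\{x:Ax\le b-By\}$ with $y\in G_k(\Delta)$ fall into a constant number of classes, within which all widths agree up to a factor polynomial in $\Delta$. One branching direction then serves a whole class (Section 3). This leads to a partition of the pairs $(B,b)$ into polynomially many regions (Theorem 4.2). On each region the set of feasible $y$ is constant, and optimal solutions for all these $y$ are affine functions of the same few integer variables.

For fixed $m$, the partition has further consequences.

* One may insert any number of arbitrarily quantified 0/1 variables with unary coefficients between $\forall b$ and $\exists x$ (Theorem 4.5).
* One can test bounds on the maximum integer programming gap of programs that contain any number of such variables, with arbitrary costs (Theorem 5.1).
* Two-stage integer programs with blocks of fixed size and a common, binary encoded second-stage matrix are polynomially solvable if the scenarios differ by integers given in unary (Theorem 5.2).

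Section 6 shows that three natural further extensions are coNP-hard.

### Related work

Bach, Eisenbrand, Rothvoss and Weismantel (2025) treat $\forall\exists$-statements with a fixed number of rows and any number of columns. Their running time is polynomial in the largest matrix entry, and their matrix does not vary. Theorem 4.5 allows columns of their kind, with bounded variables, next to a fixed number of binary encoded columns. By Theorem 6.1(c), the bounds on the variables are necessary.

Nguyen and Pak (2017, 2020) proved that integer programming with the quantifiers $\exists\forall\exists$ is NP-complete, even with fixed numbers of variables and inequalities. Theorem 4.5 shows that this last problem is polynomial when the middle block has a polynomially bounded range. Nguyen and Pak (2017) also refuted a version of Kannan's partitioning theorem in which the regions are plain polyhedra. Our regions are integer projections, and our proof uses no version of Kannan's theorem. Formulas in which parameters multiply variables were studied by Bogart, Goodrick, Nguyen and Woods (2019), who count solutions for given values of the parameters.

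For two-stage programs, the algorithms of Cslovjecsek et al. (2025), Eisenbrand and Rothvoss (2025) and Ligthart (2026) are parameterized by the largest entry of the second-stage matrices. If these matrices may differ between scenarios, feasibility is strongly NP-hard for blocks of fixed size (Cslovjecsek et al., 2025).

We use several known ideas. Branching along a flat direction is due to Lenstra (1983), and recording rounded values by integer variables is due to Kannan (1992). Cutting a polytope by the objective at a level where its width is about the flatness constant appears in Eisenbrand (2003). The reduction to a fixed number of rows is taken from a remark of Eisenbrand and Shmonin (2008).

### Basic definitions and notation

Rational data are encoded in binary. Unless stated otherwise, *polynomial* means polynomial in this encoding length and in the value of $\Delta$. A *constant* depends only on the dimensions declared fixed. We write $\|W\|$ for the largest absolute value of an entry of a matrix $W$.

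A *partially open polyhedron* is the solution set of finitely many rational linear inequalities, some of which may be strict. Its integer projection is defined as for $Q$. By Lenstra (1983), mixed-integer programs with a fixed number of integer variables can be solved in polynomial time, whatever the number of real variables. To test feasibility in the presence of strict inequalities, give them a common slack $\varepsilon\in[0,1]$ and maximize $\varepsilon$.

For a given matrix $A$ we put $P_d:=\{x:Ax\le d\}$. We call $A$ *bounding* if $Ax\le0$ implies $x=0$. In that case $A$ has full column rank and every $P_d$ is bounded. The *trace* of a pair $(B,b)$ is

$$Y(B,b):=\{y\in G_k(\Delta): P_{b-By}\cap\mathbb Z^n\ne\emptyset\}.$$

Sentence (1) says that no pair in $Q/\mathbb Z^p$ has an empty trace.

## 2 Flatness theorem and width directions

The *width* of a non-empty compact convex set $K\subseteq\mathbb R^n$ along a row vector $h$ is $w_h(K):=\max_{x,x'\in K}h(x-x')$. Its *lattice width* $w(K)$ is the least width along a non-zero integral vector.

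**Theorem 2.1** (Flatness theorem; Khinchin, 1948; see Kannan and Lovász, 1988). *For every $n\ge1$ there is a positive integer $\omega(n)$ such that each convex body in $\mathbb R^n$ of lattice width at least $\omega(n)$ meets $\mathbb Z^n$.*

This applies to every non-empty polytope $P_d$ with $A$ rational and $d$ real. Indeed, if $P_d$ is not full-dimensional, then some non-zero row of $A$ is constant on it, and so $w(P_d)=0$.

The only result we need from Eisenbrand and Shmonin is their list of width directions.

**Lemma 2.2** (Eisenbrand and Shmonin, 2008, Lemma 3.2). *Let $n\ge1$ be fixed. Given a bounding matrix $A\in\mathbb Q^{m\times n}$, one can compute in polynomial time a list of pairs of row vectors $h_i\in\mathbb Z^n\setminus\{0\}$ and $g_i\in\mathbb Q^m$ such that, for all $d\in\mathbb R^m$ with $P_d\neq\emptyset$,*

$$w_{h_i}(P_d)\le g_id\quad\text{for all } i,\qquad\text{and}\qquad w(P_d)=\min_i g_id.$$

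In their notation, $h_i=c_i$ and $g_i=c_i(F_i-G_i)$. Both properties are preserved if we divide $h_i$ by the greatest common divisor of its entries, so we assume that each $h_i$ is primitive.

Two things must now be shared among the $(2\Delta+1)^k$ right-hand sides $b-By$: the choice of a direction from this list, and the integer variables that locate the branching hyperplanes.

## 3 Lattice width along a grid of right-hand sides

Throughout this section,

$$\kappa:=(k+2)!\,\Delta^k.$$

The first lemma says that an affine function takes few orders of magnitude on a small grid, however large its coefficients are. It is related in spirit to the decomposition of Frank and Tardos (1987).

**Lemma 3.1.** *Let $Y\subseteq G_k(\Delta)$, and let $\ell:\mathbb R^k\to\mathbb R$ be affine and non-negative on $Y$. Then $Y$ has a partition into at most $k+1$ parts such that $\ell(y)\le\kappa\,\ell(y')$ whenever $y$ and $y'$ lie in the same part. The partition can be computed in polynomial time from the order of the values $\ell(y)$, $y\in Y$.*

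*Proof.* Let $L_{-1}=\emptyset$. For $j=0,1,\dots$, as long as $Y\not\subseteq L_{j-1}$, choose $y^j$ minimizing $\ell$ on $Y\setminus L_{j-1}$, and let $L_j$ be the affine hull of $y^0,\dots,y^j$. The chosen points are affinely independent, so there are at most $k+1$ of them. They satisfy $0\le\ell(y^0)\le\ell(y^1)\le\cdots$. The parts are the sets $Y\cap(L_j\setminus L_{j-1})$.

Let $y$ lie in the $j$-th part. Then $\ell(y)\ge\ell(y^j)$, and $(1,y)=\sum_{i\le j}\mu_i(1,y^i)$ for unique numbers $\mu_i$. Select $j+1$ of these equations that form a non-singular system. In Cramer's rule the denominator is a non-zero integer, and each numerator has absolute value at most $(k+1)!\,\Delta^k$. Hence

$$\ell(y^j)\le\ell(y)=\sum_{i\le j}\mu_i\ell(y^i)\le(k+1)\,(k+1)!\,\Delta^k\,\ell(y^j)\le\kappa\,\ell(y^j).$$

Since this holds for every point of the part, the lemma follows. ∎

The second lemma controls the widths in all directions by finitely many linear functions of the right-hand side.

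**Lemma 3.2.** *Let $M$ be a bounding matrix, and let $\Lambda$ generate the cone $\{\lambda\ge0:\lambda M=0\}$. Suppose that $K=\{x:Mx\le e\}$ and $K'=\{x:Mx\le e'\}$ are non-empty and that $\lambda e\le\kappa\,\lambda e'$ for all $\lambda\in\Lambda$. Then $w_h(K)\le\kappa\,w_h(K')$ for every $h$.*

*Proof.* By strong duality there are $\mu,\nu\ge0$ with $\mu M=h$, $\nu M=-h$ and $(\mu+\nu)e'=w_h(K')$. The vector $\mu+\nu$ is a non-negative combination of $\Lambda$. Weak duality now gives $w_h(K)\le(\mu+\nu)e\le\kappa(\mu+\nu)e'$. ∎

We shall describe our construction for a single value of the parameters, while restricting how it may inspect that value. A *procedure* is a deterministic algorithm with a rational input and a hidden real vector $\theta$ of fixed dimension. It maintains a list $z$ of integer variables, which is empty at first. A *form* is an affine function of $(\theta,z)$ with rational coefficients. The procedure cannot read $\theta$ or $z$, but it has two operations.

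* In a *test*, it submits a list of forms and learns the signs of their values.
* In a *rounding*, it submits one form $\varphi$, and a new variable with value $\lfloor\varphi\rfloor$ is appended to $z$.

A procedure is *short* if, uniformly in $\theta$, it runs in polynomial time and uses at most a constant number of operations. A single test may contain polynomially many forms. Subroutines share $\theta$ and $z$ with the calling procedure.

**Theorem 3.3.** *Fix $m$, $k$ and $n\ge1$. Let $A\in\mathbb Q^{m\times n}$ be bounding, let $c\in\mathbb Q^n$ be a non-zero row vector, and let*

$$d(y)=d^0+y_1d^1+\dots+y_kd^k,$$

*where each $d^i$ is a vector of $m$ forms. A short procedure partitions $\{y\in G_k(\Delta):P_{d(y)}\ne\emptyset\}$ into at most $2^m(k+1)^{2^{m+1}}$ classes. For each class it finds a primitive row vector $h\in\mathbb Z^n$ and creates integer variables $z_0,\dots,z_k$ with the following property. If $y$ belongs to the class and $x$ maximizes $cx$ over $P_{d(y)}\cap\mathbb Z^n$, then*

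$$\Bigl|hx-z_0-\sum_{i=1}^k y_iz_i\Bigr|\le\Delta':=\kappa^2\omega(n)+k\Delta+1. \tag{2}$$

*Proof.* **Step 1: optimal bases.** Consider the sets $N$ of $n$ row indices for which $A_N$ is non-singular and $cA_N^{-1}\ge0$. Put $v_N(y):=A_N^{-1}d(y)_N$. By linear programming duality, $P_{d(y)}$ is non-empty exactly when it contains one of the points $v_N(y)$, and such a point maximizes $cx$ over $P_{d(y)}$. One test determines all these memberships. Assign each $y$ with $P_{d(y)}\neq\emptyset$ to the first suitable $N$. This gives at most $2^m$ groups. We treat each group separately and write $v=v_N$.

**Step 2: the classes.** For $y$ in the group and $\delta\ge0$, define the cap

$$C(y,\delta):=\{x\in P_{d(y)}:cx\ge cv(y)-\delta\}.$$

It contains $v(y)$, and it equals $\{x:Mx\le e(y,\delta)\}$, where

$$M=\begin{pmatrix}A\\-c\end{pmatrix},\qquad e(y,\delta)=\begin{pmatrix}d(y)\\ \delta-cv(y)\end{pmatrix}.$$

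The cone $\{\lambda\ge0:\lambda M=0\}$ is pointed, and its extreme rays have distinct supports. We can therefore compute a rational generating set $\Lambda$ with $|\Lambda|\le2^{m+1}$. For $\lambda\in\Lambda$ we have

$$\lambda e(y,\delta)=\ell_\lambda(y)+\lambda_{m+1}\delta,$$

where $\ell_\lambda(y):=\lambda e(y,0)$ is affine in $y$. It is non-negative on the group because $C(y,0)\ne\emptyset$.

One test orders the values of every $\ell_\lambda$ on the group. Apply Lemma 3.1 to each $\ell_\lambda$, and let the classes be the parts of the common refinement. This gives the stated number of classes. For $y,y'$ in one class we have $\lambda e(y,\delta)\le\kappa\,\lambda e(y',\delta)$, since $\kappa\ge1$ and $\lambda_{m+1}\delta\ge0$. By Lemma 3.2,

$$w_h(C(y,\delta))\le\kappa\,w_h(C(y',\delta))\qquad\text{for all }h\text{ and all }\delta\ge0. \tag{3}$$

**Step 3: the direction.** Fix a class and one of its members $\bar y$, and let $\Omega:=\kappa\,\omega(n)$. Apply Lemma 2.2 to $M$ and write

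$$g_i\,e(\bar y,\delta)=\alpha_i+\beta_i\delta.$$

Here $\alpha_i$ is a form and $\beta_i$ is a known rational number. The expression bounds a width from above for every $\delta\ge0$, so $\beta_i\ge0$. There are two cases.

Suppose first that $\beta_i=0$ and $\alpha_i\le\Omega$ for some $i$. Take $h=h_i$ for the first such $i$, and let $\delta$ be so large that $C(y,\delta)=P_{d(y)}$ for all $y$ in the class. Then $w_h(C(\bar y,\delta))\le\Omega$.

Suppose now that there is no such index. The cap $C(\bar y,0)$ lies in a hyperplane with rational normal $c$, so its lattice width is $0$. Hence $\alpha_i=0$ for some $i$, and this index must have $\beta_i>0$. The number

$$\delta:=\max\{(\Omega-\alpha_i)/\beta_i:\beta_i>0\}$$

is therefore defined and positive. Take $h=h_i$ for the first $i$ attaining the maximum. We have $\alpha_j+\beta_j\delta\ge\Omega$ for all $j$, with equality for $j=i$. Thus $w(C(\bar y,\delta))=w_h(C(\bar y,\delta))=\Omega$. By (3), every cap $C(y,\delta)$ of the class has lattice width at least $\Omega/\kappa=\omega(n)$. By Theorem 2.1, it contains an integral point.

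In both cases, for every $y$ in the class, the cap $C(y,\delta)$ contains all maximizers of $cx$ over $P_{d(y)}\cap\mathbb Z^n$. It also contains $v(y)$. Hence (3) shows that each maximizer $x$ satisfies

$$|hx-hv(y)|\le w_h(C(y,\delta))\le\kappa\Omega=\kappa^2\omega(n). \tag{4}$$

The procedure finds $h$ by one test, which contains the forms $\alpha_i-\Omega$ and the pairwise differences of the forms $(\Omega-\alpha_i)/\beta_i$ with $\beta_i>0$. It does not need the value of $\delta$.

**Step 4: rounding.** Write $hv(y)=\gamma_0+\sum_iy_i\gamma_i$ with forms $\gamma_0,\dots,\gamma_k$, and create $z_i=\lfloor\gamma_i\rfloor$. Then $z_0+\sum_iy_iz_i$ differs from $hv(y)$ by at most $k\Delta+1$. Together with (4), this proves (2).

There are a constant number of classes, so the number of operations is bounded by a constant. All other work takes polynomial time. ∎

We thus branch on polynomially many hyperplanes, where Lenstra's method uses a constant number. This does no harm, because the index of the hyperplane can be treated as one more coordinate of the grid.

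## 4 Partitioning theorem and parametric integer programming

We first pass from one value of the parameters to all values.

**Lemma 4.1.** *For a short procedure and a given input, one can compute in polynomial time a partition of the space of hidden vectors into sets $S_i=S_i'/\mathbb Z^{l_i}$, where $S_i'$ is a partially open polyhedron and $l_i$ is bounded by a constant. The output of the procedure is the same for all $\theta\in S_i$, and it is computed as well. For each $\theta\in S_i$ there is exactly one integral $z$ with $(\theta,z)\in S_i'$, namely the vector of values created in the run on $\theta$.*

*Proof.* We build the tree of all runs, with one level for each operation. To a node we attach the linear system consisting of the sign conditions learned so far and the inequalities $z_j\le\varphi<z_j+1$ of the roundings made so far. By induction on the depth, a pair $(\theta,z)$ with integral $z$ satisfies this system if and only if the run on $\theta$ reaches the node with these values of $z$.

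A rounding produces one child. The forms in a test depend on at most a constant number $q$ of variables. If there are $s$ forms, they realize $O(s^q)$ sign vectors, by the standard bound on the number of faces of a hyperplane arrangement. We find the children by adding one form at a time, trying its three signs, and discarding the systems that have no solution with integral $z$. With Lenstra's algorithm this takes polynomial time.

The depth is bounded by a constant, so the whole tree is built in polynomial time. Its leaves give the sets $S_i'$ and the outputs. ∎

**Theorem 4.2** (Partitioning theorem). *Fix $m$, $n$ and $k$. Let $A\in\mathbb Q^{m\times n}$, and let $c\in\mathbb Q^n$ be a non-negative combination of the rows of $A$, possibly zero. In time polynomial in $\Delta$ and the size of $A$ and $c$, one can compute a partition of $\mathbb R^{m\times k}\times\mathbb R^m$ into sets $S_1,\dots,S_t$, together with sets $Y_i\subseteq G_k(\Delta)$ and integral affine maps $X_{iy}:\mathbb Z^{l_i}\to\mathbb Z^n$ for $y\in Y_i$, such that:*

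*(a) $S_i=S_i'/\mathbb Z^{l_i}$ for a partially open polyhedron $S_i'$, and $l_i$ is bounded in terms of $m$, $n$ and $k$ alone;*

*(b) $Y(B,b)=Y_i$ for all $(B,b)\in S_i$;*

*(c) if $(B,b,z)\in S_i'$ and $z$ is integral, then for every $y\in Y_i$ the point $X_{iy}(z)$ is an optimal solution of $\max\{cx:Ax\le b-By,\ x\in\mathbb Z^n\}$.*

The condition on $c$ only ensures that feasible programs have a finite optimum.

*Proof.* We first prove the following claim by induction on $n$, for all fixed $m$ and $k$.

> There is a short procedure that takes a bounding matrix $A$, any rational $c$, a number $\Delta$ and a family $d(y)$ as in Theorem 3.3. It returns the set of $y\in G_k(\Delta)$ with $P_{d(y)}\cap\mathbb Z^n\neq\emptyset$. For each such $y$ it also returns an integral affine function of $z$ whose value maximizes $cx$ over $P_{d(y)}\cap\mathbb Z^n$.

For $n=0$ the system reads $0\le d(y)$, and one test settles all $y$.

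Let $n\ge1$. If $c=0$, replace it by the first unit vector $e_1$, which is allowed because every feasible point is optimal for the zero objective. Run the procedure of Theorem 3.3. For each class, with its data $h,z_0,\dots,z_k$, compute a unimodular matrix $U$ with $hU=e_1$. Write $AU=[\,a\ \ A'\,]$ and $cU=(c_1,c')$, where $a$ is the first column. The matrix $A'$ is again bounding. Define

$$\xi(y,j):=z_0+\sum_{i=1}^ky_iz_i+j,\qquad d'(y,j):=d(y)-a\,\xi(y,j).$$

The family $d'$ is affine in $(y,j)$. Its coefficient vectors are $d^0-az_0,\dots,d^k-az_k$ and $-a$, and all of them are vectors of forms.

The integral points of $P_{d(y)}$ with $hx=\xi(y,j)$ are exactly the points

$$x=U\begin{pmatrix}\xi(y,j)\\x'\end{pmatrix}\qquad\text{with }x'\in\mathbb Z^{n-1},\quad A'x'\le d'(y,j), \tag{5}$$

and their objective values are $c_1\xi(y,j)+c'x'$. We make one recursive call for the class, with $A'$, $c'$, $d'$ and the grid $G_{k+1}(\Delta')$. This grid contains all $(y,j)$ with $y\in G_k(\Delta)$ and $|j|\le\Delta'$. Through (5), the call gives a best integral point in each slice that has an integral point. For given $y$ and $j$, that point is an integral affine function of $z$.

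Let $y$ belong to the class. By (2), if $P_{d(y)}$ has an integral point, then one of these slices contains an optimal one. Thus $y$ is feasible exactly when one of its slices is feasible. A final test compares the objective values of the points found and selects a best one for every feasible $y$. A vector $y$ outside all classes has $P_{d(y)}=\emptyset$.

Each call uses a constant number of operations and makes a constant number of recursive calls. The data passed to these calls have polynomial size, and $\Delta'$ is polynomial in $\Delta$. As the depth of the recursion is at most $n$, the procedure is short. This proves the claim.

Now let $A$ and $c$ be as in the theorem. Choose a positive integer $\rho$ with $\rho A$ integral, and a bound $D\ge1$ on the absolute values of the subdeterminants of $\rho A$. Both can be taken of polynomial size. For real $d$, the systems $Ax\le d$ and $\rho Ax\le\lfloor\rho d\rfloor$ have the same integral solutions. Suppose that there is one. By Cramer's rule, the linear program over the second system has an optimal solution of maximum norm at most $nD(\rho\|d\|_\infty+1)$. The proximity theorem of Cook, Gerards, Schrijver and Tardos (see Schrijver, 1986, Theorem 17.2) provides an optimal integral solution at distance at most $nD$ from it in the same norm. So some optimal integral solution satisfies

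$$\|x\|_\infty\le2nD\rho\,(1+\|d\|_\infty).$$

Take $\theta=(B,b)$ and $d(y)=b-By$. After one test of the signs of all entries of $\theta$, the quantity

$$R:=2nD\rho\,\Bigl(1+\sum_r|b_r|+\Delta\sum_{r,i}|B_{ri}|\Bigr)$$

is a form. Adding the $2n$ inequalities $\pm x_j\le R$ makes the matrix bounding. It changes neither feasibility nor the optimum value for any $y\in G_k(\Delta)$. Run the procedure of the claim on the enlarged system, and apply Lemma 4.1 to the whole computation. ∎

The number of regions depends on the size of $A$. The number of different traces has a bound that does not.

**Corollary 4.3.** *Fix $m$, $n$ and $k$. The number of subsets of $G_k(\Delta)$ that occur as a trace, over all choices of $A$, $B$ and $b$, is bounded by a polynomial in $\Delta$.*

*Proof.* In a call with $n\ge1$, a grid point $y$ is feasible if and only if some $(y,j)$ is feasible in some recursive call. Indeed, (5) lifts solutions whether or not $y$ belongs to the class of the call. Hence the trace is determined by the feasible sets of the calls with $n=0$, of which there are at most a constant number. Each of these sets is cut out by $m+2n$ affine inequalities from a grid in $\mathbb Z^{k+n}$. That grid depends only on $k$, $n$ and $\Delta$, and it has polynomially many points. By the bound for hyperplane arrangements, one affine inequality cuts only polynomially many different subsets from it. ∎

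### $\forall\exists$-statements

To allow arbitrary $m$, we use the theorem of Doignon (1973), found also by Bell and by Scarf: if finitely many convex sets in $\mathbb R^q$ have no common integral point, then some $2^q$ or fewer of them have none.

**Theorem 4.4** (Main theorem). *For fixed $n$, $k$ and $p$, sentence (1) can be decided in time polynomial in $\Delta$ and the binary size of $A$ and $Q$. If the sentence is false, the algorithm returns a pair $(B,b)\in Q/\mathbb Z^p$ for which there is no solution.*

*Proof.* For a given pair $(B,b)$, apply Doignon's theorem to the convex sets

$$\{(x,y)\in\mathbb R^{n+k}:\|y\|_\infty\le\Delta,\ A_rx+B_ry\le b_r\},\qquad r=1,\dots,m.$$

It shows that $(B,b)$ is a counterexample if and only if there is a set $J$ of $\min\{m,2^{n+k}\}$ rows such that $A_Jx+B_Jy\le b_J$ has no solution in $\mathbb Z^n\times G_k(\Delta)$.

There are polynomially many sets $J$. For each of them, apply Theorem 4.2 to $A_J$ with $c=0$. For each region with $Y_i=\emptyset$, test the system

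$$(B,b,\zeta)\in Q,\qquad(B_J,b_J,z)\in S_i',\qquad\zeta\in\mathbb Z^p,\quad z\in\mathbb Z^{l_i}. \tag{6}$$

It is linear in $(B,b,\zeta,z)$ and has a constant number of integer variables, so Lenstra's algorithm solves it in polynomial time. By Theorem 4.2(b), the counterexamples are precisely the pairs $(B,b)$ that occur in a solution of one of these systems. ∎

For fixed $m$ we can find all traces, and this allows further quantifiers.

**Theorem 4.5.** *Fix $m$, $n$ and $p$.*

*(a) For fixed $k$, the family $\{Y(B,b):(B,b)\in Q/\mathbb Z^p\}$ can be listed in polynomial time. In particular, the following sentence can be decided in polynomial time:*

$$\exists(B,b)\in Q/\mathbb Z^p\quad\forall y\in G_k(\Delta)\quad\exists x\in\mathbb Z^n:\qquad Ax+By\le b.$$

*(b) Let $Q\subseteq\mathbb R^{m+p}$ be a rational polyhedron, let $W\in\mathbb Z^{m\times r}$, and let $\mathsf q_0,\dots,\mathsf q_r\in\{\forall,\exists\}$, where $r$ is part of the input. Then*

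$$\mathsf q_0\,b\in Q/\mathbb Z^p\quad\mathsf q_1u_1\in\{0,1\}\ \cdots\ \mathsf q_ru_r\in\{0,1\}\quad\exists x\in\mathbb Z^n:\qquad Ax+Wu\le b$$

*can be decided in time polynomial in the input size and $\|W\|$.*

*Proof.* (a) Apply Theorem 4.2 to $A$ with $c=0$. List the sets $Y_i$ for which (6) is feasible, with $J$ the set of all rows. The displayed sentence holds exactly when $G_k(\Delta)$ is listed.

(b) Use (a) with $k=m$, with $B$ equal to the identity matrix and with $\Delta=1+r\|W\|$. For a listed trace $Y$, put $T_r:=Y$. For $j=r,\dots,1$, let $T_{j-1}$ consist of those $y\in G_m(\Delta)$ for which

$$\mathsf q_ju_j\in\{0,1\}:\quad y+u_jW^j\in T_j,$$

where $W^j$ is the $j$-th column of $W$. Every sum of distinct columns lies in the grid. Hence, for a vector $b$ with trace $Y$, the formula following the first quantifier holds exactly when $0\in T_0$. It remains to check this for all listed traces or for at least one, according to $\mathsf q_0$. ∎

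## 5 Integer programming gaps and two-stage programs

We now use the optimal solutions provided by Theorem 4.2(c). In this section $c$ is a non-negative combination of the rows of $A$. Otherwise every feasible program below is unbounded.

Consider the programs

$$\max\{cx+fu:Ax+Wu\le b,\ x\in\mathbb Z^n,\ u\in\{0,1\}^r\}, \tag{7}$$

where $W$ is integral and $f$ is rational. The *gap* of a feasible program is the optimum of its linear relaxation minus its own optimum. The gap algorithm of Eisenbrand and Shmonin applies to (7) when $n+r$ is fixed. For fixed $m$, we can let $r$ grow.

**Theorem 5.1.** *Fix $m$ and $n$. Given $A$, $W$, $c$, $f$ and $\gamma\in\mathbb Q$, one can decide in time polynomial in the input size and $\|W\|$ whether there is a vector $b\in\mathbb R^m$ for which (7) is feasible and has gap greater than $\gamma$.*

*Proof.* Let $\Delta=1+r\|W\|$. By dynamic programming, compute the set $V=\{Wu:u\in\{0,1\}^r\}\subseteq G_m(\Delta)$ and the values

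$$f^*(y)=\max\{fu:Wu=y,\ u\in\{0,1\}^r\},\qquad y\in V.$$

Apply Theorem 4.2 with $k=m$, and let $I$ be the identity matrix. If $(I,b,z)\in S_i'$ with $z$ integral, then (7) is feasible exactly when $Y_i\cap V\ne\emptyset$. Its optimum is then the maximum of $cX_{iy}(z)+f^*(y)$ over $y\in Y_i\cap V$.

For each $i$ with $Y_i\cap V\neq\emptyset$, we therefore test the system

$$(I,b,z)\in S_i',\qquad A\tilde x+W\tilde u\le b,\qquad\tilde u\in[0,1]^r,$$

$$c\tilde x+f\tilde u>\gamma+cX_{iy}(z)+f^*(y)\qquad\text{for all }y\in Y_i\cap V,$$

in which only $z$ is required to be integral. The answer is positive if and only if one of these systems is feasible. ∎

In the next application there are arbitrarily many variables of unrestricted range. Let $K\subseteq\mathbb R^{n_0}$ be a rational polyhedron and let $\pi_1,\dots,\pi_r$ be positive rationals. Consider the two-stage program with rational data

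$$\max\Bigl\{c^0x^0+\sum_{s=1}^r\pi_s\,cx^s:\ x^0\in K\cap\mathbb Z^{n_0},\ \ T^sx^0+Ax^s\le b^s,\ x^s\in\mathbb Z^n\ \ (1\le s\le r)\Bigr\}. \tag{8}$$

**Theorem 5.2.** *Fix $m$, $n$ and $n_0$. Suppose that all entries of $T^s-T^1$ and $b^s-b^1$ are integers of absolute value at most $\Delta$. Then (8) can be solved in time polynomial in the input size and $\Delta$.*

*Proof.* Put $k=m(n_0+1)$, and let $y^s\in G_k(\Delta)$ list the entries of $T^s-T^1$ and $b^s-b^1$. Then

$$b^s-T^sx^0=b(x^0)-B(x^0)\,y^s,$$

where $b(x^0)=b^1-T^1x^0$, and $B(x^0)$ is an affine function of $x^0$ that does not depend on $s$.

Apply Theorem 4.2. For each $i$ such that $Y_i$ contains all $y^s$, maximize $c^0x^0+\sum_s\pi_s\,cX_{iy^s}(z)$ over the integral pairs $(x^0,z)$ with $x^0\in K$ and $(B(x^0),b(x^0),z)\in S_i'$. This is a pure integer program in fixed dimension, whose strict inequalities can be made weak after clearing denominators. By parts (b) and (c) of Theorem 4.2, these programs cover exactly the feasible first-stage decisions and assign the correct value to each. The best of their outcomes solves (8). ∎

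## 6 Limits of the extension

Parts (a), (b) and (c) of the last theorem concern, respectively, the dependence on $\Delta$ in Theorem 4.4, the fixed number of rows in Theorem 4.5(a), and the bounds on $u$ in Theorem 4.5(b). The proof uses two familiar devices: points in convex position to express a disjunction, as in Nguyen and Pak (2020), and the encoding of truth assignments by residues due to Stockmeyer and Meyer (1973).

**Theorem 6.1.** *It is coNP-hard to decide each of the following:*

*(a) sentence (1) with $\Delta$ in binary, even for $n=k=p=1$ and $m=4$;*

*(b) sentence (1) with $\Delta$ in unary, with $m$ arbitrary and with $y$ restricted to a given subset of $G_k(\Delta)$, even for $k=2$ and $n=p=0$;*

*(c) the sentence $\forall b\in Q/\mathbb Z^1\ \exists x\in\mathbb Z^2,\ u\in\mathbb Z^r_{\ge0}:Ax+Wu=b$, with seven equations and with $W$ in unary.*

*Proof.* (a) Manders and Adleman (1978) proved that it is NP-complete to decide, for positive integers $\alpha,\beta,\gamma$, whether $\tau^2\equiv\alpha\pmod\beta$ for some $\tau\in\{1,\dots,\gamma\}$. There is no such $\tau$ if and only if

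$$\forall\tau\in\{1,\dots,\gamma\}\quad\exists x\in\mathbb Z,\ y\in G_1(\gamma):\qquad y=\tau,\quad1\le\tau y-\alpha-\beta x\le\beta-1.$$

The column of $y$ and the right-hand side are affine in $\tau$, so this has the form (1).

(b) Take a 3-CNF formula with $N$ variables. Let $s$ range over the polytope of all $s\in[0,1]^N$ for which the values $s_j$ or $1-s_j$ of the literals in each clause sum to at least $1$. Restrict $y$ to the points $(i,i^2)$, $i=1,\dots,N$, and impose

$$2jy_1-y_2-j^2\le s_j-\tfrac14,\qquad2jy_1-y_2-j^2\le\tfrac34-s_j\qquad(j=1,\dots,N).$$

At $(i,i^2)$ the left-hand sides equal $-(i-j)^2$. So this point is feasible exactly when $s_i\in[\frac14,\frac34]$, and a counterexample is a vector $s$ with no coordinate in that interval. Every satisfying assignment is a counterexample. Conversely, in a counterexample each clause has a literal of value at least $\frac13$, and hence of value greater than $\frac34$. Rounding $s$ then satisfies the formula.

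(c) Take again a 3-CNF formula with $N$ variables, and let $\Pi$ be the product of the first $N$ primes. An integer $\tau\in\{1,\dots,\Pi\}$ sets the $i$-th variable to true if the $i$-th prime divides $\tau$. Every assignment arises in this way. Whether a clause fails depends only on the residue of $\tau$ modulo a product of at most three of the primes. We can therefore list polynomially many pairs $(\varrho_j,q_j)$ of polynomially bounded integers, with $0\le\varrho_j<q_j$, such that $\tau$ falsifies the formula exactly when $\tau\equiv\varrho_j\pmod{q_j}$ for some $j$.

Consider the following seven equations in $x\in\mathbb Z^2$ and non-negative integers $s_j,u_j,u_j'$:

$$\sum_js_j\,(1,j,j^2)=(1,x_1,x_2),\qquad\sum_j(u_j+u_j')\,(1,j,j^2)=\Pi\,(1,x_1,x_2),$$

$$\sum_j(\varrho_js_j+q_ju_j)=\tau.$$

The first three force $s$ to be a unit vector, say with $s_i=1$, and they give $x=(i,i^2)$. The next three imply $\sum_j(u_j+u_j')(j-i)^2=0$. Thus they hold exactly when $u_j=u_j'=0$ for $j\ne i$ and $u_i+u_i'=\Pi$. The last equation becomes $\tau=\varrho_i+q_iu_i$ with $0\le u_i\le\Pi$.

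Hence the system is solvable for all $\tau\in\{1,\dots,\Pi\}$ if and only if the formula is unsatisfiable. The large number $\Pi$ occurs only in $Q$ and in the two columns of $x$. ∎
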